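# UAV Circumnavigation Using Static Range and Heading Feedback: Optimal Convergence Rates and Unknown Constant Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a constant-speed UAV that must circle a stationary target when its turn rate may depend only on the current range and compass heading, both measured exactly. In still air, we determine the best decay exponent of the radial error, uniformly over initial states near a stable orbit, for control laws of every smoothness $s\ge1$. The exponent is $1$ for $1\le s\le3$, $1/(s-2)$ for $3\le s\le4$, and $1/2$ for $s\ge4$. It is attained by a globally stabilizing law whose turn rate stays arbitrarily close to that of the orbit. For $C^{1,1}$ laws that leave the orbit invariant, linear feedback of a range rate corrupted by white noise cannot improve on the local rate $1/t$. Finally, we construct a law that is discontinuous only on the desired circle and reaches the orbit in finite time, from every initial state, in every constant wind up to a given speed below the airspeed. It works with any turn-rate limit above the one needed to hold the orbit.

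## I. Introduction

A UAV that has lost GPS may still have to keep a target under observation. Circling the target at a prescribed radius, or *circumnavigation*, must then be done with whatever sensors remain. It is therefore useful to know which measurements suffice, and what performance each set of measurements permits.

In [2], the target is localized from range measurements by a vehicle that knows its own position. The controllers in [3], [4] and, more recently, [5] need no position, but use both range and range rate. In [6] and [7], the range rate is reconstructed by a sliding-mode filter, and [7] obtains exponential convergence for a stationary target. All of these position-free designs either measure the range rate or keep internal states from which to recover it.

Hashemi, Cao, Casbeer and Yin [1] consider an exact range and a noisy range rate. They propose a static, bounded law and give a recurrence estimate for a set around the orbit. They leave open the stability of this set and the analysis of constant wind. They also suggest that a heading measurement might permit smoother trajectories and less control effort.

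In this paper, we determine how far that suggestion can be taken with static feedback. An exact heading makes it possible to discard the noisy range rate altogether, without adding a filter or a clock. In still air, the orbit itself can then be made globally asymptotically stable with an almost constant turn rate (Theorem IV.1). The price for a locally Lipschitz law is algebraic convergence, and we find the optimal exponent in every smoothness class (Theorem IV.3). A discontinuous law converges in finite time, even in unknown constant wind (Theorem V.1). To our knowledge, neither the existence of such laws nor their limits were known. The lower bounds concern static laws only, so they do not conflict with [7].

Several ingredients are classical. Oscillatory feedback appears in extremum seeking [8], where a clock supplies the phase, and our phase equations are of the type studied by Adler [9]. Stability at a double zero eigenvalue goes back to Lyapunov [10]. Volume arguments are a standard source of control limitations; see, e.g., [11]. The finite-time law borrows straight flight inside a circle from [4], and imitates the sliding-mode approach curves of [3] and [12] without measuring their sliding variables.

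Section II sets up the model. Section III constructs the control for still air. Section IV proves its convergence rate and the matching lower bound, and then treats noisy range rate. Section V treats wind, and Section VI concludes.

## II. Problem Formulation

Place the target at the origin of $\mathbb C\cong\mathbb R^2$, and choose units in which the airspeed $V$ and the desired radius $r_d$ equal $1$. The position $Z$ and heading $\psi$ satisfy
$$\dot Z=e^{i\psi}+\omega,\qquad \dot\psi=u(r,\psi),\qquad r=|Z|, \tag{1}$$
where $\omega$ is a constant wind. A *law* is a function $u(r,\psi)$ that is $2\pi$-periodic in $\psi$. We seek counterclockwise motion; a reflection gives the clockwise case. Until Section V, $\omega=0$.

Let $c=x+iy=Z+ie^{i\psi}$ be the center of the unit circle tangent to the path on its left. The desired orbit is $\Gamma=\{c=0\}$, and $|r-1|\le|c|$. We also use
$$w=\tfrac12(r^2-1)=h+\tfrac12|c|^2,\qquad h=x\sin\psi-y\cos\psi .$$
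We have $\dot c=(1-u)e^{i\psi}$. Where $u>0$, the heading can serve as time. Writing $v=1/u-1$ and $'=d/d\psi$, we obtain the periodic planar system
$$c'=v(w,\psi)\,e^{i\psi}. \tag{2}$$
Its divergence is $v_w\,(c\cdot e^{i\psi})$, where the dot is the Euclidean inner product. Its *return map* is $c(0)\mapsto c(2\pi)$. Angle brackets denote the mean over one period with $c$ fixed.

For real $s\ge1$, a law is of class $\mathcal C^s$ if it has $n=\lceil s\rceil-1$ continuous derivatives, and those of order $n$ are locally Hölder with exponent $s-n$. Thus $\mathcal C^1$ means locally Lipschitz and $\mathcal C^2=C^{1,1}$. The class $\mathcal C^\infty$ consists of the smooth laws. Define
$$\gamma(s)=\begin{cases}1,&1\le s\le3,\\ 1/(s-2),&3\le s\le4,\\ 1/2,&4\le s\le\infty.\end{cases}$$

Some dependence on heading is necessary. A locally Lipschitz law $u(r)$ makes (1) volume preserving, so it cannot make $\Gamma$ asymptotically stable.

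## III. The Control Algorithm

Fix $s\in[3,4]$. Let $m$ be a large integer and $\varepsilon=m^{-3}$. The law is
$$u=\frac1{1+v},\qquad v=\varepsilon f_\varepsilon(w,\psi)+\frac{b(r)}m\sin(m^3\psi+m^2r). \tag{3}$$
The second term is the outer control, which pulls $c$ toward the target. The first is the inner control, which sets the final rate. The function $f_\varepsilon$ will be Lipschitz in $(w,\varepsilon)$ and zero for $|w|\ge1/4$.

### A. Outer Control

Let $b=Mb_0$, where $b_0$ is smooth, zero for $r\le1+\delta_0$, positive for $r>1+\delta_0$, and equal to $1$ for $r\ge3$. The constants $M$ and $\delta_0\in(0,1)$ are chosen later.

The idea is that the phase $\chi=m^3\psi+m^2r$ does not advance uniformly. When the UAV recedes from the target, the phase passes more quickly through the half-cycles with $v>0$. The average turn is then tighter, as it would be under range-rate feedback.

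To make this precise, note that $\dot r=Z\cdot e^{i\psi}/r$ is a bounded function of $(c,\psi)$ with bounded derivatives on $r\ge1$. Since $r'=\dot r(1+v)$, we have there
$$1=\frac{\chi'}{m^3D}-\frac{\dot r\,v}{mD},\qquad D=1+\frac{\dot r}m. \tag{4}$$
Multiply (4) by $m^{-1}b\sin\chi\,e^{i\psi}$ and integrate over one period along a solution. The first term on the right contributes $O(m^{-4})$ after integration by parts. The second contributes
$$-m^{-3}\int_0^{2\pi}b^2\dot r\sin^2\chi\;e^{i\psi}\,d\psi+O(m^{-4}).$$
A second use of (4) gives $\int_0^{2\pi} b^2\dot r\cos2\chi\,e^{i\psi}d\psi=O(m^{-2})$, so $\sin^2\chi$ can be replaced by $1/2$. Since $c$ moves by $O(1/m)$ in one period, it can then be frozen at a cost $O(m^{-4})$.

With $R=|c|$ and $\vartheta=\psi-\arg c$, we have $r^2=1+R^2+2R\sin\vartheta$ and $\dot r=R\cos\vartheta/r$. The component of the integral perpendicular to $c$ cancels under $\vartheta\mapsto\pi-\vartheta$. Hence the return map satisfies, uniformly in $c\in\mathbb C$,
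$$P(c)=c+2\pi\varepsilon\,[X(c)-d(|c|)\,c]+O(\varepsilon/m), \tag{5}$$
where
$$X=\langle f_0e^{i\psi}\rangle,\qquad d(R)=\tfrac12\langle b(r)^2\cos^2\vartheta/r\rangle .$$
The field $X$ is bounded. The function $d$ is bounded, continuous and nonnegative. It is positive for $R>\delta_0$, and $Rd(R)\to M^2/4$ as $R\to\infty$.

### B. Inner Control

Let $\beta,\mu>0$ be small. Let $\varphi(w)$ be a smooth cutoff that equals $1$ near $0$ and vanishes for $|w|\ge1/4$. Put
$$G=\tfrac12\cos^2\psi-\tfrac{2\beta}3\cos\psi,\qquad A_\varepsilon=1-4\cos^2\psi+2\beta\cos\psi+\varepsilon G'^2,$$
$$f_\varepsilon=\varphi(w)\Big[A_\varepsilon w-4\beta w^2\cos\psi-\tfrac83w^3-\frac{\mu|w|^s\sin\psi}{\langle|\sin\psi|^{s+2}\rangle}\Big]. \tag{6}$$
For large $m$, the law (3) is then of class $\mathcal C^s$. It is smooth when $s=4$.

Give $x$ weight $1$ and $y$ weight $2$, and set $\rho=(x^4+y^2)^{1/4}$. Let $P_\varepsilon$ be the return map when $v=\varepsilon f_\varepsilon$.

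**Lemma III.1:** For small $\rho$ and $\varepsilon$,
$$\frac{P_\varepsilon(c)-c}{2\pi\varepsilon}=L_\varepsilon+\mu E+(\varepsilon+\rho)\big(O(\rho^{s-1}),\,O(\rho^s)\big), \tag{7}$$
where $E=(0,-|x|^s)$ and
$$L_\varepsilon=(a_0y+a_1x^2,\ a_2xy-a_3x^3),\qquad (a_0,a_1,a_2,a_3)=(1,0,\beta,1)+O(\varepsilon).$$

*Proof:* First let $\mu=0$. The left side of (7) is analytic in $(c,\varepsilon)$ near $(0,0)$ and equals $X$ at $\varepsilon=0$. Substituting $w=h+|c|^2/2$ in (6) and averaging gives
$$X=\big(y-\beta y^2+y|c|^2-\tfrac\beta2|c|^4,\ \ \beta xy-x|c|^2\big)+O(|c|^5).$$
Since $s\le4$, it remains to show that, for all small $\varepsilon$, the first component of $P_\varepsilon(c)-c$ has no $x$ term and the second has no $x$, $y$ or $x^2$ term.

The linearization of (2) has zero trace and is equivalent to $h''+h=\varepsilon A_\varepsilon h$. Because $G''+2G'\cot\psi=A_0$, this equation has the periodic solution $h=e^{\varepsilon G}\sin\psi$, which starts on the $x$-axis. Thus $DP_\varepsilon(0)$ fixes $(1,0)$ and has determinant $1$. This excludes the three linear terms.

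Next, $f_\varepsilon$ is even in $\psi$. So $P_\varepsilon\mathcal RP_\varepsilon=\mathcal R$, where $\mathcal R(x,y)=(-x,y)$. If $a$ is the coefficient of $x^2$ in the second component, this identity at $(x,0)$ gives $2ax^2+O(x^3)=0$. Hence $a=0$.

Now restore $\mu$. By Gronwall's inequality, over one period the solution stays within $O(\varepsilon|c|)$ of $c$, and within $O(\varepsilon|c|^s)$ of the solution with $\mu=0$. The left side of (7) therefore changes by
$$-\mu\,\frac{\langle|w|^s\sin\psi\,e^{i\psi}\rangle}{\langle|\sin\psi|^{s+2}\rangle}+O(\varepsilon|c|^s).$$
Since $w=x\sin\psi+O(\rho^2)$, this equals $\mu E+O(\rho^{s+1}+\varepsilon\rho^s)$. ∎

## IV. Convergence Rate Analysis

### A. A Convergence Result

We build a Lyapunov function from a first integral of $L_\varepsilon$. Vector fields act on functions as derivatives, and degrees refer to the weights above.

Let $\kappa$ be the root of $2a_0\kappa^2+(a_2-2a_1)\kappa+a_3=0$ with positive imaginary part. It exists for small $\beta$ and $\varepsilon$. With $\zeta_\varepsilon=y+\kappa x^2$ and $\Lambda=a_2+2a_0\kappa$, we have $L_\varepsilon\zeta_\varepsilon=\Lambda x\zeta_\varepsilon$. Therefore
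$$I_\varepsilon=\log|\zeta_\varepsilon|-\frac{\operatorname{Re}\Lambda}{\operatorname{Im}\Lambda}\arg\zeta_\varepsilon,\qquad \arg\zeta_\varepsilon\in[0,\pi],$$
is smooth away from the origin and satisfies $L_\varepsilon I_\varepsilon=0$.

At $\varepsilon=0$ we have $\operatorname{Re}\kappa=-\beta/4$ and $\operatorname{Re}\Lambda=\beta/2$, which give $\partial_yI_0=y/|\zeta_0|^2$. Consequently
$$B_0=\frac{x|x|^s}{(s+1)|\zeta_0|^2}\qquad\text{satisfies}\qquad EI_0+L_0B_0=-\beta xB_0 .$$
The right side is negative unless $x=0$. At $x=0$, we have $L_0(xy\rho^{s-6})=y^2\rho^{s-6}>0$. By homogeneity and compactness of $\{\rho=1\}$, there are $\eta,\alpha>0$ such that $B=B_0-\eta xy\rho^{s-6}$ satisfies
$$EI_0+L_0B\le-2\alpha\rho^{s-2}. \tag{8}$$
The candidate function is $J_\varepsilon=I_\varepsilon+\mu B$. It is $C^2$ away from the origin. Since $B$ has degree $s-3\ge0$, the function $e^{J_\varepsilon/2}$ is comparable to $\rho$ on $\rho\le1$, uniformly for small $\varepsilon$.

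**Theorem IV.1:** Let $1\le s\le\infty$ and $\delta>0$. There is a $\mathcal C^s$ law with $|u-1|\le\delta$ that makes $\Gamma$ globally asymptotically stable in still air. Moreover, for a constant $C$ depending only on the law, every trajectory satisfies
$$|c(t)|\le Ct^{-\gamma(s)}\qquad\text{for all } t\ge C(1+r(0)).$$

**Corollary IV.2 (Settling Time Bound):** Under this law, the UAV enters the band $|r-1|\le\Delta$ and stays there after a time $O(1+r(0)+\Delta^{-1/\gamma(s)})$.

*Proof of Theorem IV.1:* It suffices to treat $3\le s\le4$. The law for $s=3$ covers smaller $s$, and the smooth law for $s=4$ covers larger $s$.

*Choice of $\beta$ and $\mu$.* The function $c\cdot\nabla I_0$ has degree zero. At $\beta=0$ it equals $(y^2+x^4)/(y^2+x^4/2)\ge1$. Fix $\beta>0$ so small that it is at least $1/2$. The functions $c\cdot\nabla B$ and $EB$ have degrees $s-3\ge0$ and $2s-5\ge s-2$. We can therefore fix $\mu>0$ so that, for $0<\rho\le1$,
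$$c\cdot\nabla J_0\ge\tfrac14,\qquad \mu|EB|\le\alpha\rho^{s-2}. \tag{9}$$

*Local decrease.* We have
$$(L_\varepsilon+\mu E)J_\varepsilon=\mu(EI_\varepsilon+L_\varepsilon B)+\mu^2EB\le[-\mu\alpha+O(\varepsilon)]\rho^{s-2}.$$
Also $\partial_x^i\partial_y^jJ_\varepsilon=O(\rho^{-i-2j})$ for $1\le i+j\le2$, and $P_\varepsilon(c)-c=(O(\varepsilon\rho^2),O(\varepsilon\rho^3))$. Taylor's formula and (7) give
$$J_\varepsilon(P_\varepsilon c)-J_\varepsilon(c)\le2\pi\varepsilon[-\mu\alpha+O(\varepsilon+\rho)]\rho^{s-2}+O(\varepsilon^2\rho^2)\le-\mu\alpha\varepsilon\rho^{s-2}. \tag{10}$$
This holds for small $\varepsilon$ and $0<\rho\le\rho_0$, with $\rho_0<1$ independent of $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $XJ_0<0$ on the same set.

*Global decrease.* Choose $j_0$, and then $\delta_0$, so that for all small $\varepsilon$ the set
$$\Omega=\{0\}\cup\{0<\rho\le\rho_0,\ J_\varepsilon\le j_0\}$$
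lies in $\{\rho\le\rho_0/2\}$ and contains $\{|c|\le2\delta_0\}$. Choose $M$ so that $Rd(R)\ge1+\sup|X|$ for $R\ge2\delta_0$. For large $m$, we have $|u-1|\le\delta$ and the following three facts.

- If $|c|\ge2\delta_0$, then $|P(c)|\le|c|-\varepsilon$ by (5).
- If $|c|\le\delta_0/2$, the outer control is inactive for the whole period. So $P(c)=P_\varepsilon(c)$, and (10) applies.
- On the compact set $\{|c|\ge\delta_0/2,\ \rho\le\rho_0\}$, (5) gives
$$J_\varepsilon(Pc)-J_\varepsilon(c)=2\pi\varepsilon\,[XJ_0-d\;c\cdot\nabla J_0+O(1/m)].$$
By (9), the bracket is bounded above by a negative constant.

On $\Omega$, the map $P$ moves points by $O(\varepsilon)$ and decreases $J_\varepsilon$, so $\Omega$ is forward invariant. Every trajectory enters it within $O(1+r(0))$ periods.

Inside $\Omega$, let $K_n$ be the value of $e^{(s-2)J_\varepsilon/2}$ at the $n$th return. Then $K_{n+1}\le K_ne^{-aK_n}$ for some $a>0$. Hence $1/K_{n+1}\ge1/K_n+a$, and $\rho_n=O(n^{-1/(s-2)})$. Between returns, $|c|$ changes by at most a constant factor, and $t$ is comparable to the elapsed heading. Stability and the stated rate follow. ∎

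### B. A Matching Lower Bound

**Theorem IV.3:** Let $1\le s\le\infty$, and let $u$ be any $\mathcal C^s$ law for which $\Gamma$ is Lyapunov stable in still air. For every neighborhood $\mathcal U$ of $\Gamma$,
$$\limsup_{t\to\infty}\ t^{\gamma(s)}\sup_{(Z(0),\psi(0))\in\mathcal U}|r(t)-1|>0 .$$

*Proof:* We may assume $s\le4$. Write $\gamma=\gamma(s)$ and suppose the upper limit is zero. Stability makes $\Gamma$ invariant, so $v(0,\psi)=0$. Consider the solutions of (2) that start at $\psi=0$ in a small closed disc $\mathcal D$ about the origin. They stay near $0$, where $1/2\le u\le2$, and satisfy $w=o(\psi^{-\gamma})$ uniformly.

Let $\bar w$ be the maximum of $|w|$ on $[\psi,\psi+2\pi]$. On this interval $c$ moves by $O(\bar w)$. At some point of it, the normal $-ie^{i\psi}$ points along the initial value of $c$. Since $w\ge h$, we obtain $|c(\psi)|=O(\bar w)$. Thus
$$R(\psi):=\sup_{\mathcal D}|c(\psi)|=o(\psi^{-\gamma}). \tag{11}$$

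We shall repeatedly use the following volume argument. Suppose that the divergence of the field satisfies, along every nonzero solution from $\mathcal D$,
$$\int_0^T\operatorname{div}\,d\psi\ge-C-C\int_0^T|c|^{1/\gamma}d\psi. \tag{12}$$
Then Liouville's formula and (11) give
$$\pi R(T)^2\ge|\mathcal D|\exp\Big(-C-C\int_0^TR^{1/\gamma}d\psi\Big)=T^{-o(1)},$$
which contradicts (11). The argument also applies after a periodic local change of variables fixing the origin.

If $s\le3$, then $\gamma=1$, and (12) holds because $|v_w\,(c\cdot e^{i\psi})|\le C|c|$. When $v$ is only Lipschitz, mollify it in $w$ and pass to the limit in the area inequality at fixed $T$.

Now let $3<s\le4$, so that $1/\gamma=s-2\le2$. Write the field as $A(\psi)c+O(|c|^2)$ and its divergence as $l(\psi)c+O(|c|^2)$. Since $\operatorname{tr}A=0$, the monodromy matrix has determinant $1$.

*Case 1: $1$ is not an eigenvalue of the monodromy.* The equation $n'+nA=l$ has a periodic row-vector solution. Then $\operatorname{div}=(nc)'+O(|c|^2)$, which gives (12).

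In the remaining cases the monodromy is unipotent. A real periodic Floquet transformation makes the linear part a constant nilpotent matrix $N$. Periodic polynomial changes of variables then make the quadratic and cubic terms independent of $\psi$. Indeed, $\operatorname{ad}_N$ is nilpotent in each degree, so the homological operator $\partial_\psi+\operatorname{ad}_N$ is invertible on coefficients of mean zero. Call the new variable $z=(x,y)$. The remainder is $O(|z|^s)$, and its derivative in $z$ is $O(|z|^2)$.

*Case 2: $N\ne0$.* By the Takens–Bogdanov normal form [13, §§7.2–7.3], a further polynomial change gives
$$x'=y+O(|z|^s),\qquad y'=\alpha_1x^2+\alpha_2xy+\alpha_3x^3+\alpha_4x^2y+O(|z|^s).$$
The divergence is $\alpha_2x+O(|z|^2)$, so (12) holds if $\alpha_2=0$. The change $z\mapsto-z$ reverses the signs of $\alpha_1$ and $\alpha_2$. Three possibilities therefore remain.

(a) $\alpha_1>0$. Let $Y(x)=x^2$. On the curve $y=Y(x)$, we have $(y-Y)'=\alpha_1x^2+O(x^3)>0$ for small $x>0$.

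(b) $\alpha_1=0$, $\alpha_2>0$ and $\alpha_2^2+8\alpha_3\ge0$. Let $Y(x)=\alpha_2x^2/4-x^{2+\eta}$ with $0<\eta<s-3$. On the curve $y=Y(x)$, for small $x>0$,
$$(y-Y)'=\Big(\frac{\alpha_2^2}8+\alpha_3\Big)x^3+\frac{\alpha_2\eta}4x^{3+\eta}+o(x^{3+\eta})>0 .$$

In both (a) and (b), $x'>0$ near the origin in the region $\{x>0,\ y\ge Y(x)\}$. A solution that starts in this region and stays small cannot leave it. Such a solution does not tend to $0$, contradicting (11).

(c) $\alpha_1=0$ and $\alpha_2^2+8\alpha_3<0$. Let $2\kappa^2+\alpha_2\kappa=\alpha_3$ with $\operatorname{Im}\kappa>0$, and put $\zeta=y+\kappa x^2$. Then $|\zeta|$ is comparable to $|y|+x^2$, and
$$\zeta'=(\alpha_2+2\kappa)x\zeta+O(x^2|y|+|z|^s).$$
Hence $(\arg\zeta)'=2x\operatorname{Im}\kappa+O(|z|^{s-2})$. Since $\arg\zeta$ stays in $[0,\pi]$, integration gives (12).

*Case 3: $N=0$.* Here $z'=Q(z)+O(|z|^3)$ with $Q$ quadratic. If $\operatorname{div}Q\equiv0$, then (12) holds.

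Otherwise we shall find a region $H=\{x>0,\ |y|\le Kx^\eta\}$ with two properties near the origin. First, $x'\ge-Cx^3$ in $H$. Second, the field points strictly inward on both sides of $H$, or strictly outward on both.

These properties imply that some solution starting on a small cross-section $\{x=x_0\}$ stays in $H$ forever. In the inward case this is immediate. In the outward case, the points that exit through the two sides form disjoint, nonempty, relatively open sets, which cannot cover the cross-section (Ważewski's argument). The solution that stays satisfies $x\ge(x_0^{-2}+2C\psi)^{-1/2}$. This contradicts (11), because $\gamma\ge1/2$.

To find $H$, note that the cubic form $\det(z,Q(z))$ vanishes on some line. Taking that line as the $x$-axis gives
$$Q=(q_1x^2+q_2xy+q_3y^2,\ \ q_4xy+q_5y^2).$$
Write $k=y/x^\eta$.

(a) If $q_1\ne0$, rescale $x$ so that $q_1=1$. Take $K=1$ and $\eta\in(1,2)$ with $\eta\ne q_4$. In $H$, we have $x'=x^2(1+o(1))$ and $k'=(q_4-\eta)xk+o(x)$.

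(b) If $q_1=0$ and $q_4\ne0$, rescale $x$ so that $q_4=-1$, and take $\eta=2$. In $H$, we have $x'=O_K(x^3)$ and $k'=-xk+O(x)+O_K(x^2)$. The constant in $O(x)$ is independent of $K$ when $Kx\le1$. A large $K$ therefore makes the field point inward.

(c) Suppose $q_1=q_4=0$. If $q_2\ne q_5$, replace $x$ by $x+q_3y/(q_2-q_5)$ and exchange the coordinates. This gives $Q=(q_5x^2,q_2xy)$, which is covered by (a) or (b). If $q_2=q_5$, the common value is nonzero because $\operatorname{div}Q\not\equiv0$. Rescaling and exchanging coordinates gives $Q=(x^2,xy+ax^2)$ for some $a$. Take $K=1$ and $\eta=3/4$. In $H$ we have $|z|^3=O(x^{9/4})$, so $x'=x^2(1+o(1))$ and $k'=xk/4+o(x)$.

In each case $H$ has the two properties. ∎

### C. Measurement Error

The law (3) never reads the range rate, so noise in that measurement has no effect on it. One may ask whether reading it would allow a rate faster than $1/t$. Extending the noise model of [1] to gains that depend on range and heading gives the Itô equation
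$$dZ=e^{i\psi}dt,\qquad d\psi=f(r,\psi)\,dt-k(r,\psi)\,(\dot r\,dt+\sigma\,d\xi), \tag{13}$$
where $\xi$ is a standard Brownian motion.

**Theorem IV.4:** Let $\sigma>0$, let $f$ and $k$ be of class $\mathcal C^2$, and suppose $\Gamma$ is invariant under (13). For almost every initial state,
$$\mathbb P\Big(\sup_{t\ge0}|r(t)-1|<\tfrac12\ \text{ and }\ |r(t)-1|=o(1/t)\Big)=0 .$$

*Proof:* Itô's formula for $c$ shows that invariance forces $k(1,\psi)=0$ and $f(1,\psi)=1$. Hence $k$, $k_\psi$ and $f_\psi$ are $O(|r-1|)$ near the circle. Without changing the event, modify the coefficients so that $f=1$ and $k=0$ for $|r-1|\ge3/4$.

The coefficients now have bounded Lipschitz first derivatives. Such an equation generates a flow $\Phi_t$ of $C^1$ diffeomorphisms [14, §4.6]. Its Jacobian satisfies
$$\log\det D\Phi_t=\int_0^t\Big[f_\psi-\partial_\psi(k\dot r)-\tfrac{\sigma^2}2k_\psi^2\Big]d\tau-\sigma\int_0^tk_\psi\,d\xi .$$
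On the stated event, the first integral is $o(\log t)$. The second converges almost surely, because its quadratic variation is finite.

Suppose the theorem fails. By Fubini's theorem, for some noise path there is a bounded set of initial states of positive volume on which $t|r-1|\to0$ and $\log\det D\Phi_t=o(\log t)$. By Egorov's theorem, both limits are uniform along integer times $n$ on a subset of positive volume. The image of this subset under $\Phi_n$ has volume at least $n^{-o(1)}$. But it lies in $\{|r-1|\le1/n\}$, whose volume is $O(1/n)$. ∎

## V. Circumnavigation With Constant Wind

Let the wind be constant and unknown, with $|\omega|\le W<1$. Define
$$p=\dot w=r\dot r,\qquad q=Z\cdot(-ie^{i\psi}),\qquad g=|e^{i\psi}+\omega|^2 .$$
Then $\dot p=g-qu$, and the desired orbit is $\Gamma_\omega=\{r=1,\ p=0,\ q>0\}$.

Holding this orbit requires $u=g/q$, which equals $(1\pm W)^2$ when $\omega=\pm We^{i\psi}$. Thus a turn rate of $(1+W)^2$ is necessary even with full information, as is known [7, Lemma 1]. Moreover, when $W>0$, no continuous law can hold the orbit in all these winds.

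### A. The Control

Fix $U>U_1>(1+W)^2$. There are $\lambda,a>0$, depending only on these numbers, such that $4\lambda\le1-W$, $\lambda^2\le U-U_1$, and
$$|q|U_1-g\ge ar\qquad\text{whenever } r\ge1,\ |\dot r|\le2\lambda. \tag{14}$$
To see this, let $\hat q=q/r$, and let $\omega_r,\omega_t$ be the radial and tangential components of the wind. When $\dot r=0$, we have $\hat q^2=1-\omega_r^2\ge1-W^2$ and $\omega_t^2\le W^2\hat q^2$. So $g=(\hat q+\omega_t)^2\le(1+W)^2|\hat q|$. By compactness, $|\hat q|U_1-g\ge a$ for small $|\dot r|$, which implies (14).

For $r>1$, let $\ell=\sqrt{r^2-1}$ be the length of the tangent from the UAV to the circle. Then $|\dot r|\le|\dot\ell|$ and
$$\ell\ddot\ell=g-\dot\ell^2-qu,\qquad g\ge16\lambda^2. \tag{15}$$
In this section, put $\chi=\psi+\lambda\log r$. For a large integer $m$, the *gates* are the curves
$$\chi\in\frac{2\pi}{m2^j}\mathbb Z,\qquad 0<\ell/r\le2^{-j},\qquad j=0,1,2,\dots$$
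At a given range they are less than $4\pi\ell/(mr)$ apart. Each gate persists as $r$ decreases.

Only finitely many gates meet the shell $2^n\le\ell\le2^{n+1}$, for each $n\in\mathbb Z$. Enclose their angles in an open set $E_n\subset\mathbb R/2\pi\mathbb Z$, with these sets so small that
$$\sum_n|E_n|\max_{\text{shell }n}\frac{2r^3}{\lambda^2\ell^2}\le\frac1m .$$
Choose a smooth function $S(r,\chi)\in[0,1]$ on $r>1$ that vanishes on the gates and equals $1$ on shell $n$ when $\chi\notin E_n$. It exists because these two sets are disjoint and closed in $\{r>1\}$. The law is
$$u=\begin{cases}0,&r<1,\\ \lambda^2\ell/r^2+U_1S(r,\chi),&r>1.\end{cases} \tag{16}$$
On $r=1$ we allow any $\dot\psi\in[0,U]$. This includes the Filippov solutions, which exist for all positive times from every initial state because the field is bounded [15].

For $r>1$,
$$\dot\chi=U_1S+\lambda\ell(\dot\ell+\lambda)/r^2. \tag{17}$$
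A gate therefore blocks the turn while $\dot\ell<-\lambda$. In this way the law responds to the range rate without measuring it.

When $\dot\ell\ge-\lambda/2$, the gates cost little time. In that case $\lambda^2\ell/(2r^2)\le\dot\chi\le U+1$. On any interval of length $T$ on which $r>1$ and $\dot\ell\ge-\lambda/2$, changing variables from $t$ to $\chi$ gives
$$\int(1-S)\frac r\ell\,dt\le\frac{1+UT}m. \tag{18}$$

### B. A Finite-Time Result

**Theorem V.1:** Let $0\le W<1$ and $U>(1+W)^2$. For sufficiently large $m$, the law (16) satisfies $0\le u\le U$ and has the following property. For every constant wind with $|\omega|\le W$ and every initial state, every solution reaches $\Gamma_\omega$ in finite time and remains on it.

*Proof:* An *excursion* is a maximal time interval on which $r>1$. All conditions on $m$ below are independent of the wind and the initial state.

*Step 1: Once $\dot\ell\ge-\lambda$, we have $\dot\ell>-2\lambda$ for the rest of the excursion.*

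Otherwise $\dot\ell$ passes from $-\lambda$ to $-2\lambda$ on an interval $[t_0,t_1]$, staying strictly between them in its interior. Let $\ell_0,r_0$ be the values at $t_0$. Let $t_2$ be the earlier of $t_1$ and the first time at which $\ell=\ell_0/2$.

By (17), $\chi$ cannot cross a gate upward, so $\chi(t_2)-\chi(t_0)\le4\pi\ell_0/(mr_0)$. On $[t_0,t_2]$ we also have $U_1S\le\dot\chi+\lambda^2\ell/r^2$ and $\ell_0/(2r_0)\le\ell/r\le\ell_0/r_0$. Hence
$$\int_{t_0}^{t_2}\frac r\ell\,U_1S\,dt\le\frac{8\pi}m+2\lambda^2\int_{t_0}^{t_2}\frac{dt}\ell .$$
Using $|q|\le r$ in (15), we obtain
$$\dot\ell(t_2)+\lambda\ge9\lambda^2\int_{t_0}^{t_2}\frac{dt}\ell-\frac{8\pi}m .$$
Take $m>8\pi/\lambda$. If $t_2=t_1$, the left side is $-\lambda$, which is impossible. Otherwise the integral is at least $1/(4\lambda)$. The right side is then positive while the left side is negative.

*Step 2: If $q>0$ and $-\lambda\le\dot\ell\le-\lambda/2$ at some time, then $\dot\ell<-\lambda/4$ for the rest of the excursion, which ends on $\Gamma_\omega$.*

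By Step 1 and (14), $q$ cannot vanish while $\dot\ell\le-\lambda/4$. Whenever $q>0$ and $|\dot r|\le2\lambda$, (14) gives
$$\ell\ddot\ell\le\dot p\le r\,[-a+U_1(1-S)]. \tag{19}$$
By (18), a passage of $\dot\ell$ from $-\lambda/2$ up to $-\lambda/4$ in time $T$ would require
$$\lambda/4\le-aT+U_1(1+UT)/m .$$
For large $m$ this fails for every $T\ge0$. Thus $\ell$ reaches $0$ in finite time, with $p=\ell\dot\ell\to0$ and $q\ge a/U_1$.

*Step 3: Every excursion on which $\dot\ell\ge-\lambda$ at some time ends on $\Gamma_\omega$ in finite time.*

From that time on, $\dot\ell>-2\lambda$. In the set $\mathcal B=\{q<0,\ |\dot\ell|\le2\lambda\}$, (15) gives $\ddot\ell\ge12\lambda^2/\ell$. By this inequality and (14), the solution cannot enter $\mathcal B$ from outside. Nor can it remain in $\mathcal B$: when $\dot\ell$ is bounded, $\int dt/\ell$ diverges at the end of an excursion, whether that end is finite or infinite. So if the solution is in $\mathcal B$, it leaves through $\dot\ell=2\lambda$. We may therefore assume that $q>0$ whenever $\dot\ell\le2\lambda$.

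If $\dot\ell\le-\lambda/2$ at some time, Step 2 applies at the first such time. Suppose instead that $\dot\ell>-\lambda/2$ throughout. If the excursion is finite, it ends with $p=0$. It also ends with $q>0$, since $\dot\ell<0$ at times arbitrarily close to its end.

If the excursion is infinite, (18) shows that $\psi$ grows at an average rate of at least $U_1(1-U/m)$. For large $m$ this exceeds $1+W$, which bounds the rate of $\arg Z$. The UAV therefore points directly at the target at some time. Then $\dot\ell\le\dot r\le-(1-W)\le-4\lambda$, a contradiction.

*Step 4: Every solution reaches $\Gamma_\omega$.*

Step 3 covers every excursion that starts on the circle. An initial excursion not covered by it has $\dot\ell<-\lambda$ throughout, so it reaches the circle. Thus a solution that avoids $\Gamma_\omega$ eventually stays in $r\le1$. It cannot then visit $r<1$, since straight flight would carry it across the circle. So it stays on the circle, where $q\dot\psi=g>0$. This puts it on $\Gamma_\omega$, a contradiction.

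*Step 5: No solution leaves $\Gamma_\omega$.*

Let the solution be on $\Gamma_\omega$ at time $t_*$. All later excursions end with $p=0$. A visit to $r<1$ is a straight chord that begins with $p<0$, and so it would directly follow an excursion ending with $p<0$. Hence $r\ge1$ after $t_*$.

For a short time after $t_*$, we have $q>0$ and $|\dot r|\le2\lambda$. Suppose an excursion starts at a time $t_1$ in this period. Then $p(t_1)=0$, and $\ell=O(t-t_1)$ because $\dot p$ is bounded. Choose $t_2$ in this excursion, close to $t_1$, with $\dot\ell(t_2)>0$. By Step 2, $\dot\ell>-\lambda/2$ on $(t_1,t_2)$. The integral in (18) therefore converges at $t_1$, so
$$\int_{t_1}^tr(1-S)\,d\tau\le\Big(\max_{[t_1,t]}\ell\Big)\int_{t_1}^t(1-S)\frac r\ell\,d\tau=o(t-t_1).$$
Now (19) gives $p(t)\le-a(t-t_1)+o(t-t_1)<0$ for all $t$ just after $t_1$. This contradicts $r>1$.

The solution thus stays on $\Gamma_\omega$ for a short time after $t_*$. Since $\Gamma_\omega$ is closed, it stays there forever. ∎

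## VI. Conclusion and Future Work

Exact range and heading suffice for circumnavigation by static feedback. In still air, the optimal uniform decay exponent for stabilizing $\mathcal C^s$ laws is $\gamma(s)$, and it is attained with a turn rate arbitrarily close to $V/r_d$. A discontinuity on the desired circle permits finite-time convergence in every constant wind of speed at most $W<V$, with any turn-rate limit above $(V+W)^2/(Vr_d)$.

The constructions are meant to identify these limits. Their constants have not been optimized, and the laws vary on fine scales in range and heading. A natural next step is to find the best accuracy at a given sensor resolution. It also remains open which Hölder exponents below $1$ permit exponential or finite-time convergence in still air.
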